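# When Is Nesterov's Smoothing of the Kantorovich Functional Exact?

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete optimal transport (OT) is usually solved after smoothing, at the price of a bias. An, Lei and Gu minimize a Log-Sum-Exp smoothing of the Kantorovich functional and insert the minimizer into the original non-smooth functional. We ask for which smoothing parameters $\lambda$ this estimate has no error at all. For an $n\times n$ assignment problem whose best solution beats the second best by $\Delta$, the estimate is exact whenever $\lambda<\Delta/((n-1)\log 3)$, and $n-1$ cannot be replaced by any number below $n-2$. Earlier guarantees require $\lambda$ of order $\Delta/(n\log n)$. For independent costs with densities at most $\rho$, exactness fails with probability at most $16(\rho n^2\lambda)^2$. This bound is sharp up to a constant for the classical random assignment problem. In particular, $\lambda=o(n^{-2})$ suffices there, whereas the earlier guarantees combined with the isolation lemma require $\lambda=o(1/(n^3\log n))$.

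## 1. Introduction

Optimal transport compares two weighted point sets by the cheapest way of moving one onto the other. Large instances are commonly solved by adding an entropy term of weight $\lambda$ and running the Sinkhorn algorithm (Cuturi, 2013). The resulting plan has full support, so its cost exceeds the OT cost unless all plans are optimal.

An, Lei and Gu (2021) read off the answer differently. They smooth the Kantorovich functional $E$, compute the smoothed minimizer $\psi_\lambda^*$ by FISTA, and report $-E(\psi_\lambda^*)$. They state that the error lies strictly between $0$ and $2\lambda\log n$, and they observe that it is smaller than the error of the Sinkhorn cost. In fact the error can vanish. For assignment problems the minimizers of $E$ typically form a set with nonempty interior, and $\psi_\lambda^*$ enters this set at a positive value of $\lambda$. Our question is how large that value is.

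The closest earlier results concern rounding the entropic plan of an $n\times n$ assignment problem with gap $\Delta$. Kosowsky and Yuille (1994) showed that $\lambda$ of order $\Delta/(n\log n)$ suffices; see also Sharify, Gaubert and Grigori (2011). Weed (2018) proved exponential convergence below the same scale. He also showed that an accurate primal cost can require $\lambda=O(\Delta/n)$, and raised the case of i.i.d. costs as a question. For independent costs with bounded densities, the isolation lemma guarantees a gap of order at least $n^{-2}$ (Beier and Vöcking, 2006), which leads to the scale $1/(n^3\log n)$. For the unsmoothed problem, Friedlander (2026) studies the stability radius of the optimal assignment under Gaussian noise of size $\eta$, where the relevant scale is $\eta/(n\sqrt{\log n})$.

**Our Method.** Instead of bounding the total entropy, we treat the smoothed plan as a network. In the worst case, mass that leaves its optimal position must return through the other targets, and cut inequalities limit the contribution of each target. For random costs, we draw a spanning tree weighted by the plan. The probability that given edges avoid the tree is a Jacobian determinant, which controls the joint law of the entries outside the tree. Related changes of variables appear in Cappellini et al. (2009) for Sinkhorn scaling and in Mordant (2026) for the unsmoothed random assignment problem.

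Our contributions are the following. (i) We determine the worst-case range of exact parameters, with its sharp leading constant, for arbitrary integer capacities (Theorems 6 and 12). (ii) We bound the failure probability for independent costs and prove a matching lower bound (Theorems 9 and 13). (iii) We treat Gaussian perturbations and the squared Euclidean cost, and show that FISTA reaches the exact OT cost in finitely many steps at fixed $\lambda$ (Theorem 10 and Corollary 11).

## 2. Optimal Transport Theory

Let $\mu=\sum_{i=1}^m\mu_i\delta_{x_i}$ and $\nu=\sum_{j=1}^n\nu_j\delta_{y_j}$ be probability measures with positive weights, where $n\ge2$. Let $C=(c_{ij})$ be a real cost matrix. A *plan* is a nonnegative matrix with row sums $\mu_i$ and column sums $\nu_j$. We write $\|\cdot\|_\infty$ for the largest absolute entry.

**Problem 1 (Kantorovich problem and its dual).** Compute
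$$\min_{P\text{ plan}}\langle P,C\rangle=-\min_{\psi\in\mathbb R^n}E(\psi),\qquad E(\psi)=\sum_i\mu_i\max_j(\psi_j-c_{ij})-\sum_j\nu_j\psi_j .$$

Up to an additive constant, the smoothing of $E$ in the sense of Nesterov (2005) is
$$E_\lambda(\psi)=\lambda\sum_i\mu_i\log\sum_je^{(\psi_j-c_{ij})/\lambda}-\sum_j\nu_j\psi_j .$$
Let $\psi_\lambda^*$ be its minimizer with zero sum, and put
$$X_{ij}(\psi)=\frac{e^{(\psi_j-c_{ij})/\lambda}}{\sum_le^{(\psi_l-c_{il})/\lambda}},\qquad X=X_\lambda=X(\psi_\lambda^*).$$
Then $(\mu_iX_{ij})$ is the Sinkhorn plan, the unique plan of the form $e^{(u_i+v_j-c_{ij})/\lambda}$.

**Definition 2 (Exactness).** The parameter $\lambda>0$ is *exact* if $\psi_\lambda^*$ minimizes $E$. The *exactness threshold* $\lambda_c$ is the infimum of the parameters that are not exact.

The next lemma is complementary slackness.

**Lemma 3.** *For every $\psi$ and every optimal plan $P^*$,*
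$$E(\psi)-\min E=\lambda\sum_{ij}P^*_{ij}\log\frac{\max_lX_{il}(\psi)}{X_{ij}(\psi)}.$$
*Moreover, $\psi$ minimizes $E$ if and only if some plan is supported on the row maxima of $X(\psi)$. In that case every optimal plan is supported there.*

As $\lambda\to0$, the Sinkhorn plan tends to the optimal plan of largest entropy (Cominetti and San Martín, 1994). If this limit splits some source into unequal parts, Lemma 3 shows that the error is asymptotic to a positive multiple of $\lambda$. From now on we therefore work in a setting where no source has to be split.

**Problem 4 (Assignment).** Let $\mu_i=1/m$ and $\nu_j=k_j/m$, with integers $k_1\ge\dots\ge k_n\ge1$. An *assignment* is a map $\sigma:[m]\to[n]$ with $|\sigma^{-1}(j)|=k_j$. Minimize $c(\sigma)=\sum_ic_{i\sigma(i)}$. If the minimizer is unique, the *gap* $\Delta$ is the difference between the two smallest values of $c(\sigma)$.

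Here $X$ has row sums $1$ and column sums $k_j$, and the vertices of the polytope of plans correspond to assignments. The case $m=n$ is the usual assignment problem.

## 3. Exactness of the Smoothed Kantorovich Potential

We begin with arbitrary costs. The hypotheses of the following lemma will arise as cut inequalities for a unit flow through nodes of capacity $\kappa_r$.

**Lemma 5.** *Let $\kappa_1,\dots,\kappa_N\ge2$, let $0<a_1\le\dots\le a_N$, and let $b_1,\dots,b_{N+1}>0$. Put $A_r=1+\sum_{q\le r}a_q$ and $B_r=\sum_{q>r}b_q$. Suppose that $A_rB_r\ge1$ for $0\le r\le N$, and that*
$$a_rb_r\le\kappa_r,\qquad a_rb_r\le\kappa_r-1+A_{r-1}B_r\qquad(1\le r\le N).$$
*Then $b_{N+1}\prod_{r=1}^N(1+\kappa_r)\ge1$.*

**Theorem 6.** *Suppose that the optimal assignment $\sigma$ is unique, with gap $\Delta$, and let $0<\theta\le\frac12$. If*
$$e^{\Delta/\lambda}>\frac{1-\theta}{\theta}\prod_{j<n}\Big(1+\frac{k_j}{\theta}\Big),$$
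*then $X_{i\sigma(i)}>1-\theta$ for all $i$. In particular,*
$$\lambda_c\ge\frac{\Delta}{L},\qquad L=\sum_{j<n}\log(2k_j+1).$$

For $m=n$ we have $L=(n-1)\log3$. In this case, if $\lambda\le\Delta/(n\log3)$, the theorem also gives
$$1-X_{i\sigma(i)}<\frac1{e^{\Delta/(n\lambda)}-1}.$$
The entrywise bound that follows from Weed (2018) is $en\,e^{-\Delta/(n\lambda)}$, so the prefactor $n$ is removed.

For random costs we use a slightly more general setting. Let $G$ be a connected bipartite graph on the rows and columns. Fix row sums at most $1$ and column sums, attained by some matrix with support exactly $G$. Let $X$ be the unique matrix with these sums that has the form $e^{(u_i+v_j-c_{ij})/\lambda}$ on $G$ and vanishes elsewhere.

Given $X$, draw a spanning tree $T$ of $G$ with probability proportional to $\prod_{e\in T}X_e$. Let $\pi^{T,ij}$ be the matrix with entries $+1,-1,\dots,+1$ along the tree path from row $i$ to column $j$. For an edge $e$, put $\chi^{T,e}=\mathbf 1_e-\pi^{T,e}$. This matrix has zero row and column sums. It vanishes if $e\in T$, and otherwise it alternates between $\pm1$ along the cycle of $T\cup\{e\}$. Define
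$$Qh=\mathbb E_T\sum_{e\notin T}X_eh_e\,\chi^{T,e},\qquad\text{so that}\qquad \operatorname{tr}Q=\mathbb E_T\sum_{e\notin T}X_e. \tag{1}$$

**Lemma 7.**

*(a) We have $\partial X/\partial c=-Q/\lambda$ and $\lambda\,\partial_\lambda X=-Q\log X$, with the logarithm taken entrywise. If the sums of row $i$ and column $j$ both increase at unit rate, then $X$ moves with velocity $\mathbb E_T\pi^{T,ij}$.*

*(b) Let $F$ be a set of edges with $G-F$ connected, and fix the costs outside $F$. Then $c_F\mapsto X_F$ is injective, and under this change of variables*
$$\Pr\nolimits_T(T\cap F=\emptyset)\,dc_F=\prod_{e\in F}\frac{\lambda\,dX_e}{X_e}.$$

*(c) If the costs are independent with densities at most $\rho$, then for every edge set $F$ and measurable $g\ge0$,*
$$\mathbb E\big[g(X_F)\mathbf 1_{T\cap F=\emptyset}\big]\le(\rho\lambda)^{|F|}\int_{(0,1)^F}g(z)\prod_{e\in F}\frac{dz_e}{z_e}.$$

We return to Problem 4, where $G$ is complete bipartite.

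**Lemma 8.** *If some spanning tree $T$ satisfies $\sum_{e\notin T}\min(X_e,1-X_e)<\frac12$, then $\lambda$ is exact. In particular, $\lambda$ is exact if $\operatorname{tr}Q<\frac12$.*

**Theorem 9.** *Let the costs be independent with densities at most $\rho$, and put $K=mn\rho\lambda$. Let $X_0$ be the $0/1$ matrix of the almost surely unique optimal assignment. Then*
$$\Pr(\lambda\text{ is not exact})\le16K^2,\qquad \mathbb E\sup_{0<\lambda'\le\lambda}\|X_{\lambda'}-X_0\|_\infty\le K,\qquad \Pr(\lambda_c\le\lambda)\le2K.$$

The trace criterion of Lemma 8 also covers other kinds of randomness.

**Theorem 10.**

*(a) If $C$ is a fixed matrix plus independent $N(0,\eta^2)$ entries, then*
$$\Pr(\lambda\text{ is not exact})\le 2m\lambda\sqrt{2\log n}/\eta.$$

*(b) Let $c_{ij}=\|x_i-y_j\|^2$. Suppose that the $y_j\in\mathbb R^d$ are fixed, lie in a ball of radius $R$, and are at mutual distance at least $\delta$. Suppose that the $x_i$ are independent, with densities $p_i$ of total variation $\int\|\nabla p_i\|\le V$. Then*
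$$\Pr(\lambda\text{ is not exact})\le 2m\lambda RV/\delta^2.$$

For example, take uniform random sources and a regular grid of targets in $[0,1]^d$, with $d$ fixed. Then $\lambda$ is exact with high probability when $\lambda=o(m^{-1}n^{-2/d})$.

**Corollary 11.** *Suppose that $X_{i\sigma(i)}\ge\frac23$ for all $i$ and some assignment $\sigma$. Let $z^t$ be the gradient-step iterates of FISTA on $E_\lambda$, with step $\lambda$ and starting point $0$. Then $-E(z^t)$ equals the OT cost for every*
$$t\ge3\sqrt{mn}\,(\max C-\min C)/\lambda .$$
*The hypothesis holds if $e^{\Delta/\lambda}>2\prod_{j<n}(3k_j+1)$. In the setting of Theorem 9 it holds with probability at least $1-3K$.*

This is a finite termination result. It does not improve on the running time of combinatorial assignment algorithms.

## 4. Examples

Two families of cost matrices show that Theorems 6 and 9 are sharp.

**Triangular Costs.** In the first family, one source sends just over half of its mass to a wrong target. The mass returns along all increasing chains of targets.

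**Theorem 12.** *Let $n\ge3$ and fix $k_1,\dots,k_n$. Over all cost matrices with a unique optimal assignment,*
$$\frac1L\le\inf_C\frac{\lambda_c}{\Delta}\le\frac1{L-\log3}.$$
*For $m=n$, the two bounds are $\frac1{(n-1)\log3}$ and $\frac1{(n-2)\log3}$.*

The same infimum is obtained with squared Euclidean costs in $\mathbb R^n$. Indeed, take the $y_j$ to be the standard basis and $x_i=-\frac12(c_{ij})_j$. This reproduces $C$ up to row constants, which affect neither $\lambda_c$ nor $\Delta$.

**Random Costs.** The second family is the classical random assignment problem.

**Theorem 13.** *There are absolute constants $c_0,K_0,n_0>0$ with the following property. If $m=n\ge n_0$, the costs are independent exponential variables of mean $1$, and $n^2\lambda\le K_0$, then*
$$c_0(n^2\lambda)^2\le\Pr(\lambda\text{ is not exact})\le16(n^2\lambda)^2.$$
*Consequently, for any positive sequence $\lambda_n$, we have $\Pr(\lambda_c>\lambda_n)\to1$ if and only if $n^2\lambda_n\to0$.*

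## 5. Conclusion

For an assignment problem with a unique optimum, evaluating the Kantorovich functional at its smoothed minimizer gives the OT cost exactly on an interval of parameters. For square problems, the worst-case length of this interval is $(1+o(1))\Delta/(n\log3)$. For the random assignment problem, failures begin at the scale $n^{-2}$, with a probability quadratic in $n^2\lambda$. We have not proved that the failure probability tends to $1$ when $n^2\lambda\to\infty$, nor that Theorem 10 is sharp.

## A. The Proofs

**Proof of Lemma 3.** For every plan $P$,
$$E(\psi)+\langle P,C\rangle=\sum_{ij}P_{ij}\Big[\max_l(\psi_l-c_{il})-(\psi_j-c_{ij})\Big]=\lambda\sum_{ij}P_{ij}\log\frac{\max_lX_{il}(\psi)}{X_{ij}(\psi)}.$$
By duality, the left side is the sum of the suboptimalities of $\psi$ and $P$. The right side vanishes exactly when $P$ is supported on the row maxima. All the claims follow. ∎

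**Proof of Lemma 5.** Put $D_r=\prod_{q\le r}(1+\kappa_q)$, $\alpha_r=A_r/D_r$ and $\beta_r=B_rD_r$. We prove two statements by induction on $r$.

1. If $\alpha_r>1$, then $\alpha_r(\beta_r-1)\ge2(\alpha_r-1)$.
2. If $\alpha_r>2$, then $(a_r/D_r)(\beta_r-1)\ge\alpha_r-1$.

Since $\alpha_r\beta_r\ge1$, statement 1 implies $\beta_r\ge1$ whatever the value of $\alpha_r$. For $r=N$ this is the lemma.

Both statements are vacuous for $r=0$. For the inductive step, write $\alpha,\beta$ for the values at $r-1$ and $\alpha',\beta'$ for those at $r$. Put $\kappa=\kappa_r$, $x=a_r/D_{r-1}$ and $y=b_rD_{r-1}$. Then
$$(\kappa+1)\alpha'=\alpha+x,\qquad\beta'=(\kappa+1)(\beta-y),\qquad xy\le\kappa,\qquad xy\le\kappa-1+\alpha(\beta-y).$$
We may assume $\alpha'>1$, so that $\alpha+x>3$. We claim that
$$x(\beta-1)\ge\alpha-1. \tag{2}$$
If $\alpha\le1$, this follows from $\beta\ge1$. If $1<\alpha\le2$, then $x>1\ge\alpha/2$ and statement 1 applies. If $\alpha>2$, it follows from statement 2 and $a_r\ge a_{r-1}$.

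The second bound on $xy$, followed by (2), gives
$$\alpha'\beta'=\alpha(\beta-y)+x\beta-xy\ge x\beta-\kappa+1\ge x+\alpha-\kappa=(\kappa+1)\alpha'-\kappa .$$
Thus $\alpha'(\beta'-1)\ge\kappa(\alpha'-1)$, which proves statement 1.

Now suppose $\alpha'>2$, and put $w=(\kappa+1)(\alpha'-1)=\alpha+x-\kappa-1$. Then $w>\kappa+1$, so $x<2w\le\kappa w$. The first bound on $xy$ and (2) give
$$x\beta'\ge(\kappa+1)(x\beta-\kappa)\ge(\kappa+1)w\ge w+x .$$
Hence $x(\beta'-1)\ge w$. Dividing by $\kappa+1$ gives statement 2. ∎

**Proof of Theorem 6.** For every assignment $\tau\ne\sigma$, the potentials cancel in the ratio
$$\prod_i\frac{X_{i\tau(i)}}{X_{i\sigma(i)}}=e^{-(c(\tau)-c(\sigma))/\lambda}\le e^{-\Delta/\lambda}. \tag{3}$$
Suppose that $X_{st}\le1-\theta$ for a source $s$ with $t=\sigma(s)$. Let $J=[n]\setminus\{t\}$. For $j\in J$ and $l\ne j$, put
$$R_{jl}=\max_{i:\,\sigma(i)=j}X_{il}/X_{ij}.$$
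Moving one source along each step of a cycle of distinct targets produces another assignment. By (3), the product of $R$ around any cycle in $J$ is therefore less than $1$.

For $l\in J$, let $b_l$ be the maximum of $X_{sj_1}R_{j_1j_2}\cdots R_{j_{q-1}j_q}$ over sequences of distinct elements of $J$ that end at $j_q=l$. Put $b_t=\max_{j\in J}b_jR_{jt}$. Deleting a cycle from a sequence increases its product, so
$$X_{sl}\le b_l\quad(l\in J),\qquad b_jR_{jl}\le b_l\quad(j\in J,\ l\ne j).$$
Moreover, $b_t/X_{st}$ is a ratio of the form (3). Hence
$$b_t\le(1-\theta)e^{-\Delta/\lambda}. \tag{4}$$

Let $F_{jl}=\sum_{\sigma(i)=j}X_{il}$. Both the $j$th row sum and the $j$th column sum of $F$ equal $k_j$. For $j\in J$ put $a_j=F_{jj}/b_j$. Then $F_{jl}\le F_{jj}R_{jl}\le a_jb_l$ for $l\ne j$.

Let $S\subseteq J$. The $F$-mass leaving $S$ equals the $F$-mass entering $S$, which is at least $\sum_{l\in S}X_{sl}$. Consequently
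$$\theta\le\sum_{l\in J}X_{sl}\le\sum_{l\in[n]\setminus S}g_l,\qquad\text{where}\quad g_l=\sum_{j\in S}F_{jl}+X_{sl}\mathbf 1_{l\ne t}. \tag{5}$$
Each term satisfies $g_l\le(1+\sum_{j\in S}a_j)b_l$. For $l\in J\setminus S$, the column sum also gives $g_l\le k_l-a_lb_l$.

List $J$ in increasing order of $a_j$, and place $t$ last. Apply (5) to the initial segments of this list, using either the first bound for all terms, or the second bound for the next element and the first bound for the rest. Together with $a_jb_j=F_{jj}\le k_j$, this gives the hypotheses of Lemma 5 for the numbers $a_j$, $b_j/\theta$ and $\kappa_j=k_j/\theta\ge2$. Therefore
$$b_t\prod_{j\ne t}(1+k_j/\theta)\ge\theta.$$
Since $k_n$ is the smallest capacity, this inequality and (4) contradict the hypothesis of the theorem. The bound on $\lambda_c$ follows from the case $\theta=\frac12$ and Lemma 3. ∎

**Proof of Lemma 7.** Let $B$ be the vertex-edge incidence matrix of $G$ with one vertex deleted, and let $D=\operatorname{diag}(X_e)$. Up to the signs of its rows, $B$ is the incidence matrix for the orientation from rows to columns. Hence $\Lambda=BDB^\top$ is invertible. Put $\Pi=DB^\top\Lambda^{-1}B$.

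We use two classical facts about the network with conductances $X_e$ (Lyons and Peres, 2016, Chapter 4).

- *Kirchhoff's theorem.* The unit electrical current from $i$ to $j$ is the expected unit flow along the tree path. In our notation, $DB^\top\Lambda^{-1}(\mathbf 1_i+\mathbf 1_j)=\mathbb E_T\pi^{T,ij}$.
- *The transfer current theorem* (Burton and Pemantle, 1993). For every edge set $F$, $\Pr_T(F\subseteq T)=\det\Pi_{FF}$. By inclusion-exclusion, $\Pr_T(F\cap T=\emptyset)=\det(I-\Pi)_{FF}$.

The first fact gives $Q=(I-\Pi)D$. So $Q$ is symmetric, satisfies $0\preceq Q\preceq D$, and annihilates all matrices of the form $u_i+v_j$.

With $h=-c/\lambda$, the matrix $X$ solves $\log X=h+B^\top w$ and $BX=r$, where $r$ lists the prescribed sums. The implicit function theorem shows that $X$ is smooth in $(h,r)$, with
$$dX=Q\,dh+DB^\top\Lambda^{-1}dr .$$
This proves (a), because $\lambda\partial_\lambda h=-h$ and $Qh=Q\log X$.

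For (b), the map $c_F\mapsto X_F$ has derivative $-Q_{FF}/\lambda$, and
$$\det Q_{FF}=\Pr\nolimits_T(F\cap T=\emptyset)\prod_{e\in F}X_e>0 .$$
The derivative is thus negative definite on all of $\mathbb R^F$. The map is therefore injective, and its Jacobian is as stated.

For (c), the left side is zero if $G-F$ is disconnected. Otherwise, condition on the costs outside $F$, bound the density of $c_F$ by $\rho^{|F|}$, and apply (b). ∎

**Proof of Lemma 8.** Let $[X_e]$ be the integer nearest to $X_e$, and put
$$Z=X-\sum_{e\notin T}(X_e-[X_e])\chi^{T,e}.$$
The matrix $Z$ has the same integer row and column sums as $X$, and it is integral outside $T$. Removing the leaves of $T$ one at a time shows that it is integral on $T$ too. Since $\|X-Z\|_\infty<\frac12$, it is the $0/1$ matrix of an assignment, and $X_e>\frac12$ wherever $Z_e=1$. Lemma 3 now applies. The last claim follows from (1). ∎

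**Proof of Theorem 9.** Put $\xi_e=\min(X_e,1-X_e)$. By Lemma 7(c), almost surely $\xi_e<\frac12$ for all $e\notin T$. All sums in this paragraph run over edges outside $T$. If $\lambda$ is not exact, then $\sum_e\xi_e\ge\frac12$ by Lemma 8. In that case $\sum_{f\ne e}\sqrt{\xi_f}\ge\sqrt{1/2-\xi_e}$ for every $e$, and hence
$$\sum_{e\ne f}\frac{2\xi_e}{\sqrt{1/2-\xi_e}}\sqrt{\xi_f}\ge1 .$$
The image of $dz/z$ under $z\mapsto\min(z,1-z)$ is $d\xi/(\xi(1-\xi))\le2\,d\xi/\xi$ on $(0,\frac12)$. By Lemma 7(c), the double sum has expectation at most
$$K^2\int_0^{1/2}\frac{4\,d\xi}{\sqrt{1/2-\xi}}\int_0^{1/2}\frac{2\,d\xi}{\sqrt\xi}=16K^2 .$$
This proves the first bound.

Next, Lemma 7(a), (1) and Lemma 7(c) give, for every $\lambda>0$,
$$\mathbb E\|\partial_\lambda X\|_\infty\le\frac1\lambda\,\mathbb E\sum_{e\notin T}X_e\log\frac1{X_e}\le mn\rho\int_0^1\log\frac1z\,dz=mn\rho .$$
Since $X_\lambda\to X_0$ as $\lambda\to0$, integration in $\lambda$ proves the second bound. If the supremum in that bound is below $\frac12$, then $\lambda_c>\lambda$ by Lemma 3 and continuity. Markov's inequality gives the third bound. ∎

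**Proof of Theorem 10.** By Lemma 8, the failure probability is at most $2\,\mathbb E\operatorname{tr}Q$.

(a) Write $C=\bar C+\eta g$, where $g$ has standard Gaussian entries. Gaussian integration by parts and Lemma 7(a) give
$$\frac\eta\lambda\,\mathbb E\operatorname{tr}Q=\mathbb E\langle-g,X\rangle\le\sum_i\mathbb E\max_j(-g_{ij})\le m\sqrt{2\log n}.$$

(b) Group the pairs $(T,e)$ in (1) according to the unicyclic graph $U=T\cup\{e\}$. The weight $w_U=\Pr(T)X_e$ depends only on $U$. If $\chi_U$ is the alternating vector of the cycle of $U$, we obtain
$$Q=\sum_Uw_U\,\chi_U\chi_U^\top .$$
Center the ball at the origin, and put $\bar y_i=\sum_jX_{ij}y_j$. Let $g^{i,a}$ be the matrix whose $i$th row lists the $a$th coordinates of the $y_j$ and whose other rows vanish. By Lemma 7(a),
$$\sum_i\operatorname{div}_{x_i}\bar y_i=\frac2\lambda\sum_{i,a}\langle g^{i,a},Qg^{i,a}\rangle=\frac2\lambda\sum_Uw_U\sum_{i,a}\langle g^{i,a},\chi_U\rangle^2 .$$
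The cycle of $U$ contains $\|\chi_U\|_2^2/2$ rows. A row with cycle neighbours $j$ and $l$ contributes $\|y_j-y_l\|^2\ge\delta^2$ to the inner sum. The right side is therefore at least $(\delta^2/\lambda)\operatorname{tr}Q$.

As a function of $x_i$, the field $\bar y_i$ is smooth, is bounded by $R$, and has bounded derivatives. Integration by parts against $p_i$ gives $\mathbb E\operatorname{div}_{x_i}\bar y_i\le RV$. Thus $\mathbb E\operatorname{tr}Q\le m\lambda RV/\delta^2$. ∎

**Proof of Corollary 11.** Since $X$ has column sums $k_j$, expanding the definitions gives
$$E_\lambda(\psi)-E_\lambda(\psi_\lambda^*)=\frac\lambda m\sum_i\mathrm{KL}\big(X_{i\cdot}\,\|\,X_{i\cdot}(\psi)\big).$$
If this is less than $\lambda/(18m)$, Pinsker's inequality gives $X_{i\sigma(i)}(\psi)>\frac23-\frac16=\frac12$ for all $i$. Then $\psi$ minimizes $E$ by Lemma 3.

Every column of $X$ contains a row maximum. So the coordinates of $\psi_\lambda^*$ differ by at most $\max C-\min C$, and $\|\psi_\lambda^*\|_2^2\le n(\max C-\min C)^2/4$. The gradient of $E_\lambda$ is $1/\lambda$-Lipschitz, so Theorem 4.4 of Beck and Teboulle (2009) gives
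$$E_\lambda(z^t)-E_\lambda(\psi_\lambda^*)\le\frac{2\|\psi_\lambda^*\|_2^2}{\lambda(t+1)^2}.$$
This is less than $\lambda/(18m)$ for the stated $t$. The last two claims follow from Theorem 6 with $\theta=\frac13$, and from Theorem 9 with Markov's inequality. ∎

**Proof of Theorem 12.** The lower bound is Theorem 6. For the upper bound, fix an assignment $\sigma$, a source $s$ with $\sigma(s)=n$, and a number $f\in(\frac12,1)$. Put $D_j=\prod_{l=2}^j(1+k_l/f)$, and define
$$a_1=1,\qquad b_1=k_1-f,\qquad b_n=f/D_{n-1},$$
$$a_j=D_j-D_{j-1},\qquad b_j=f/D_{j-1}-f/D_j\qquad(1<j<n).$$
Define a matrix $\hat X$ as follows, with all other entries zero.

- If $\sigma(i)=j<n$, put $\hat X_{il}=a_jb_l/k_j$ for $l\ge j$.
- Put $\hat X_{s1}=f$ and $\hat X_{sn}=1-f$.
- If $\sigma(i)=n$ and $i\ne s$, put $\hat X_{in}=1$.

We have $\sum_{j\le l}a_j=D_l$ for $l<n$, and $\sum_{l\ge j}b_l=f/D_{j-1}$ for $j\ge2$. It follows that $\hat X$ has row sums $1$ and column sums $k_j$.

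Let $\tau\ne\sigma$ be an assignment in the support of $\hat X$. Its moves $\sigma(i)\to\tau(i)$ form a union of cycles of targets. The only available move to a smaller target takes $s$ from $n$ to $1$. So $\tau$ consists of this move and one increasing chain from $1$ to $n$. The product along the chain telescopes, and
$$\prod_i\frac{\hat X_{i\sigma(i)}}{\hat X_{i\tau(i)}}=\frac{1-f}f\cdot\frac{b_1}{b_n}=:\Gamma(f).$$
As $f\downarrow\frac12$,
$$\Gamma(f)\to(2k_1-1)\prod_{1<j<n}(2k_j+1)\ge e^L/3\ge3 .$$

Take $f$ close to $\frac12$, so that $\Gamma(f)>1$. For small $\zeta>0$, put $X_{ij}=(1-\zeta)\hat X_{ij}+\zeta k_j/m$ and $c_{ij}=-\log X_{ij}$. For these costs, $X$ is the smoothed solution at $\lambda=1$. As $\zeta\to0$, the costs of assignments outside the support of $\hat X$ tend to infinity. Hence $\sigma$ is the unique optimum for small $\zeta$, and $\Delta\to\log\Gamma(f)$. Since $X_{s1}>X_{sn}$, Lemma 3 shows that $\lambda=1$ is not exact, so $\lambda_c\le1$. Let $\zeta\to0$ and then $f\downarrow\frac12$. ∎

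**Proof of Theorem 13.** The upper bound is Theorem 9. For the lower bound, put $K=n^2\lambda$, $K_0=10^{-3}$ and $\epsilon=10^{-2}$, and let $n$ be large. We will place two entries close to $\frac12$ on a common cycle and make their roundings disagree.

Let $F=\{1,2\}\times\{1,2\}$, and let $G$ be the complete bipartite graph with $F$ removed. Call the rows $r_1,r_2$ and the columns $s_1,s_2$ of this block the *terminals*. Let $z$ be a nonnegative $2\times2$ matrix with row and column sums in $[\frac14,\frac34]$. Denote by
$$Y(z)=\big(e^{(u_i(z)+v_j(z)-c_{ij})/\lambda}\big)_{ij\in G}$$
the scaled matrix on $G$ that completes $z$ to a doubly stochastic matrix. It depends only on the costs on $G$ and on the row and column sums of $z$. Let $z^0=\frac12I$.

*Step 1: the terminals are joined by two paths.* Apply Lemma 7(c) to $Y(z^0)$. The expected mass outside the random tree is at most $K$. So with probability at least $1-K/\epsilon\ge0.9$, some spanning tree of $G$ leaves mass at most $\epsilon$ outside it. Call this event $\Omega_1$.

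On $\Omega_1$, cancel this mass along the fundamental cycles, as in Lemma 8. The result $Y^0$ is supported on the tree and has the same half-integral row and column sums. Hence it is half-integral, and $\|Y(z^0)-Y^0\|_\infty\le\epsilon$. In particular, $Y^0$ is the entrywise rounding of $Y(z^0)$ to half-integers, and it is nonnegative.

The edges with $Y^0_e=\frac12$ have degree $1$ at the terminals and degree $0$ or $2$ elsewhere. They therefore contain two disjoint paths that join the terminals in pairs. Exchanging the two terminal columns preserves the law of the costs and interchanges the pairings $\{r_1s_1,r_2s_2\}$ and $\{r_1s_2,r_2s_1\}$. So with probability at least $0.45$, the event $\Omega_1$ holds and the pairing is
$$\{r_1s_2,\ r_2s_1\}\qquad\text{or}\qquad\{r_1r_2,\ s_1s_2\}. \tag{6}$$

*Step 2: the terminal potentials are of order $1/n$.* Let $A_l$ be the optimal cost of an $l\times l$ matrix of independent exponentials. Let $A_{l-1}$ be the optimal cost after deleting the row and column of an entry $e$. Then $A_l-A_{l-1}=\min(\vartheta,c_e)$, where $\vartheta$ is independent of $c_e$. The optimum uses $e$ exactly when $c_e<\vartheta$, so by symmetry
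$$\mathbb E(A_l-A_{l-1})_+=\mathbb E\big[1-e^{-\vartheta_+}\big]=\Pr(c_e<\vartheta)=1/l .$$
Parisi's formula $\mathbb EA_l=\sum_{q\le l}q^{-2}$ (Linusson and Wästlund, 2004; Nair, Prabhakar and Sharma, 2005) gives $\mathbb EA_l\ge\mathbb EA_{l-1}$. Hence $\mathbb E|A_l-A_{l-1}|\le2/l$.

For $I,J\subseteq\{1,2\}$ with $|I|=|J|$, let $V(I,J)$ be the optimal assignment cost in $G$ after deleting the rows $I$ and the columns $J$. Allowing the edges of $F$ changes one of these six values with probability $O(1/n)$. By the preceding bound, there is an absolute constant $C_1$ such that, with probability at least $0.9$,
$$\omega:=\max V-\min V\le C_1/n. \tag{7}$$

Let $\mathcal M=\{p\in[0,1]^4:p_1+p_2=p_3+p_4\}$ be the set of possible row and column sums of the block. For $p\in\mathcal M$, let $\Phi_\lambda(p)$ be the minimum of
$$\sum_{e\in G}\big(c_eY_e+\lambda Y_e(\log Y_e-1)\big)$$
over nonnegative $Y$ on $G$ with sums $1-p$ at the terminals and $1$ elsewhere. This is a convex function of $p$.

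The set $\mathcal M$ is an octahedron, symmetric about $p^0=(\frac12,\frac12,\frac12,\frac12)$. At its vertices, $\Phi_0$ takes the values $V(I,J)$. Convexity and the integrality of the bipartite matching polytope give $\min V\le\Phi_0\le\max V$. Also $\Phi_\lambda\le\Phi_0$.

On $\Omega_1$, the entropy $\sum_eY_e\log(1/Y_e)$ of $Y(z^0)$ is at most $n+2\log n+1\le3n$, by counting tree edges and other edges separately. Hence $\Phi_\lambda(p^0)\ge\min V-4n\lambda$. By convexity and symmetry, $\Phi_\lambda\ge2\Phi_\lambda(p^0)-\max V$ on $\mathcal M$. So the oscillation of $\Phi_\lambda$ is at most $2(\omega+4n\lambda)$.

The derivative of $\Phi_\lambda$ in the direction of increasing $z_{ij}$ is $-(u_i(z)+v_j(z))$. From any admissible $z$ we can move by $\pm\frac14$ in this direction within $\mathcal M$. Thus, on $\Omega_1$ and under (7), convexity gives
$$|u_i(z)+v_j(z)|\le8(\omega+4n\lambda)\le C_2/n\qquad(i,j\le2)$$
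for all admissible $z$, with $C_2$ absolute. These bounds hold together with (6) with probability at least $\frac13$.

Now translate this set of cost arrays by adding $C_2/n$ to every cost of $G$ in the two terminal rows. This leaves each $Y(z)$ unchanged and raises $u_1$ and $u_2$ by $C_2/n$. It multiplies the probability by at least $e^{-2C_2}$. We obtain an event $\Omega$ of probability at least $e^{-2C_2}/3$, depending only on the costs on $G$, on which $\Omega_1$ and (6) hold and
$$0\le u_i(z)+v_j(z)\le1\qquad(i,j\le2). \tag{8}$$

*Step 3: a window of failure.* Fix costs in $\Omega$. Let $W$ be the box of matrices $z$ with
$$z_{22}\in[\tfrac12+\epsilon,\tfrac12+2\epsilon],\qquad z_{12},z_{21}\in[e^{-2/\lambda},e^{-1/\lambda}],$$
$$z_{11}\in\begin{cases}[\frac12-6\epsilon,\frac12-5\epsilon]&\text{for the first pairing in (6)},\\[2pt] [\frac12+\epsilon,\frac12+2\epsilon]&\text{for the second}.\end{cases}$$
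Note that $z_{12}+z_{21}\le\epsilon$. For $z\in W$, the block costs
$$c_{ij}=u_i(z)+v_j(z)-\lambda\log z_{ij}$$
make $X$ equal to $z$ on $F$ and to $Y(z)$ on $G$. By (8) these costs lie in $[0,3]$, where their joint density is at least $e^{-12}$. Lemma 7(b), applied to the complete bipartite graph, gives
$$\Pr\big(X_F\in W,\ T\cap F=\emptyset\ \big|\ \text{costs on }G\big)\ge e^{-12}\int_W\prod_{e\in F}\frac{\lambda\,dz_e}{z_e}\ge e^{-12}\epsilon^2\lambda^2. \tag{9}$$

We claim that $\lambda$ is not exact when $X_F\in W$. By (6), the two paths and the edges $(1,1)$ and $(2,2)$ form a single cycle $\gamma$. By Lemma 7(a), changing one entry of $z$ changes each entry of $Y(z)$ by at most the same amount. So $X$ is entrywise within $10\epsilon=0.1$ of the matrix formed by $z^0$ and $Y^0$. Every row of $\gamma$ therefore attains its maximum only on edges of $\gamma$.

If $\lambda$ were exact, an optimal permutation would be supported on the row maxima. On the rows of $\gamma$ it would be one of the two perfect matchings of $\gamma$. Since $z_{22}>\frac12$, it would be the one containing $(2,2)$. There are two cases.

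- *Second pairing.* The edges $(1,1)$ and $(2,2)$ lie in different perfect matchings of $\gamma$. But $z_{11}>\frac12$ forces the permutation to use $(1,1)$, a contradiction.
- *First pairing.* The edges $(1,1)$ and $(2,2)$ lie in the same perfect matching, so $z_{11}$ must be a row maximum. By Lemma 7(a), lowering $z_{11}$ does not lower any entry in the first row of $Y(z)$. The other three entries of $z$ move by at most $3\epsilon$ in total. So the other edge of $\gamma$ in the first row has value at least $\frac12-4\epsilon>z_{11}$, a contradiction.

This proves the claim.

*Step 4: summing over positions.* Let $M$ be the number of edges $e\notin T$ with $X_e\in[0.4,0.6]$, and let $N=M(M-1)$. There are $n^2(n-1)^2$ ordered pairs of edges in distinct rows and columns. By (9) and symmetry, there is an absolute constant $c_1>0$ with
$$\mathbb E\big[N\,\mathbf 1_{\lambda\text{ not exact}}\big]\ge c_1K^2 .$$
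Lemma 7(c) bounds the factorial moments by $\mathbb E(M)_q\le K^q$. Since $N^2=(M)_4+4(M)_3+2(M)_2$, we get $\mathbb EN^2\le7K^2$. The Cauchy–Schwarz inequality now gives
$$\Pr(\lambda\text{ is not exact})\ge c_1^2K^2/7=:c_0K^2 .$$

Finally, for every $\lambda>0$, this bound and Theorem 9 yield
$$c_0\min(n^2\lambda,K_0)^2\le\Pr(\lambda_c\le\lambda)\le2n^2\lambda,$$
which proves the last statement. ∎
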